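\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exple}{Example}
\newcommand{\Id}{\mathrm{Id}}

\title{A Short Proof of the Generalized Hoeffding-Sobol Decomposition for Dependent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a square integrable function of dependent inputs. Chastaing, Gamboa and Prieur proved that it has a unique hierarchically orthogonal decomposition when the joint density is bounded below by a multiple of products of its marginals. We give a short proof of this theorem. The assumption makes integration over one coordinate a bounded operator. The functions of lower order then form the kernel of a bounded operator, and both existence and uniqueness follow. The proof uses only a part of the assumption, so it also covers some distributions with non rectangular support.
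\end{abstract}

\tableofcontents

\section{Introduction}

Variance-based sensitivity analysis shares the variability of a model output among groups of inputs. For independent inputs it rests on the decomposition of Hoeffding~\cite{hoef}, from which Sobol~\cite{sobol} derived his indices. For dependent inputs, Stone~\cite{stone} and Hooker~\cite{hooker} replaced mutual orthogonality by a weaker requirement: each summand must be orthogonal to the functions of any strict subset of its variables. The result is called a hierarchically orthogonal functional decomposition (HOFD). The difficulty in constructing it is that a sum of closed subspaces need not be closed, and need not be direct.

Chastaing \textit{et al.}~\cite[Theorem 1]{cgp} proved existence and uniqueness of the HOFD under a lower bound on the joint density, recalled below as (\ref{c2}). Following Stone, they first establish a coercivity inequality, of the form $\|\sum h_u\|^2\geq c\sum\|h_u\|^2$. To do so they freeze the variables outside a maximal set, convert the resulting estimate into a bound on an angle, and iterate over hierarchical collections of sets. An argument with Cauchy sequences then gives closedness.

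Later, Il Idrissi \textit{et al.}~\cite{idrissi} obtained the HOFD under different assumptions, the main one being that a $2^p\times 2^p$ matrix of Friedrichs angles is positive definite, where $p$ is the number of inputs. Their proof also goes through a coercivity inequality. Recently, Ferrere \textit{et al.} described the summands by explicit bases in two special cases of (\ref{c2}): categorical inputs with full support~\cite{fercat}, and densities on a cube that are bounded above and away from zero~\cite{fercont}.

We prove here the whole theorem of~\cite{cgp} with no coercivity inequality, no angle and no basis. The only estimate is one application of the Cauchy-Schwarz inequality. The idea is visible with two inputs. A function $f$ has the form $f_1(x_1)+f_2(x_2)$ exactly when
\[
f-\int f\,dP_{X_1}-\int f\,dP_{X_2}+\iint f\,dP_{X_1}dP_{X_2}=0 .
\]
Under (\ref{c2}), the left-hand side is continuous in $f$ for the $L^2$ norm of the \emph{dependent} law. Hence the additive functions form a closed subspace. In any dimension the same operators give closedness, and they also isolate a top summand of a decomposition, which gives uniqueness.

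Several ingredients are borrowed. The operators are those of the classical Hoeffding formula, and their algebra was developed for general commuting projections by Kuo \textit{et al.}~\cite{kuo}. Proving that a sum of subspaces is closed by combining bounded projections is a standard device: see Light and Cheney~\cite{light}, and Feshchenko~\cite{fesh} for sums of marginal subspaces. The construction by successive orthogonal complements is the one used in~\cite{idrissi}, and the choice of a maximal set goes back to~\cite{stone}. Our contribution is to observe that (\ref{c2}) keeps the operators of the independent case bounded, and that this fact alone yields the theorem. We have not seen this argument elsewhere.

Section~\ref{sect2} sets the notation and states the key lemma and the theorem. Section~\ref{sect3} exhibits distributions that the proof covers although they violate (\ref{c2}). Section~\ref{sect4} concludes. Complete proofs are gathered in the Appendix.

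\section{Generalized Hoeffding decomposition}\label{sect2}

\subsection{Notation and assumptions}

We keep the notation of~\cite{cgp}. In particular, $\subset$ always means strict inclusion. Let $\mathbf X=(X_1,\dots,X_p)$ be a random vector of $\mathbb R^p$ with law $P_X$, and let $S$ be the set of all subsets of $\{1,\dots,p\}$. We write $X_u=(X_i)_{i\in u}$ for $u\in S$, and $X_{-i}=(X_j)_{j\neq i}$. The norm $\|\cdot\|$ and orthogonality always refer to the real Hilbert space $L^2(P_X)$.

Let $H_u$ be the subspace of elements of $L^2(P_X)$ having a Borel representative that depends on $x_u$ only. It is isometric to $L^2(P_{X_u})$, hence closed. The space $H_\emptyset^0=H_\emptyset$ consists of the constants and, recursively,
\[
H_u^0=\{h\in H_u:\ h\perp H_v^0\ \text{ for all } v\subset u\}.
\]
We also need the space of functions of lower order,
\[
L_u=\sum_{v\subset u}H_v\subseteq H_u,\qquad L_\emptyset=\{0\}.
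\]
This is an algebraic sum: no closure is taken.

Two assumptions are made in~\cite{cgp}. The first is
\begin{equation}\tag{C.1}\label{c1}
\boxed{\ P_X\ll\nu=\nu_1\otimes\cdots\otimes\nu_p\ }
\end{equation}
for some $\sigma$-finite measures $\nu_i$. With $p_{X_u}$ the density of $X_u$ with respect to $\bigotimes_{i\in u}\nu_i$, the second is
\begin{equation}\tag{C.2}\label{c2}
\boxed{\ \exists\,M\in\,]0,1],\quad\forall\,u\in S,\quad p_X\geq M\,p_{X_u}\,p_{X_{u^c}}\quad\nu\text{-a.e.}\ }
\end{equation}

We only use the following consequence: there are $M>0$ and probability measures $\mu_1,\dots,\mu_p$ on $\mathbb R$ such that
\begin{equation}\tag{C.3}\label{c3}
\boxed{\ P_X\geq M\,\mu_i\otimes P_{X_{-i}},\qquad i=1,\dots,p\ }
\end{equation}
as measures, where $\mu_i$ acts on the $i$th coordinate. Indeed, integrating (\ref{c2}) with $u=\{i\}$ over an arbitrary Borel set gives (\ref{c3}) with $\mu_i=P_{X_i}$. Condition (\ref{c3}) is a minorization of Doeblin type for the law of each input given the others.

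\subsection{Existence and uniqueness for dependent inputs}

Write $(t,x_{-i})$ for the point $x$ with its $i$th coordinate replaced by $t$, and set
\begin{equation}\label{ops}
A_if(x)=\int f(t,x_{-i})\,\mu_i(dt),\qquad D_u=\prod_{i\in u}(\Id-A_i),\qquad D_\emptyset=\Id .
\end{equation}
Products of operators are taken in increasing order of the indices. The following lemma identifies $L_u$ as a kernel.

\begin{lem}\label{lem1}
Under (\ref{c3}), each $D_u$ is a well defined bounded operator on $L^2(P_X)$, and
\begin{enumerate}
\item[(a)] $D_u$ vanishes on $H_v$ whenever $u\not\subseteq v$;
\item[(b)] $L_u=H_u\cap\ker D_u$. In particular, $L_u$ is closed.
\end{enumerate}
\end{lem}

The decomposition follows directly from it.

\begin{theor}\label{theor1}
Assume (\ref{c1}) and (\ref{c2}), or only (\ref{c3}). For every $\eta\in L^2(P_X)$, there is exactly one family $(\eta_u)_{u\in S}$ with $\eta_u\in H_u^0$ such that
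\[
\eta(\mathbf X)=\sum_{u\in S}\eta_u(X_u)\quad\text{almost surely.}
\]
\end{theor}

Both statements are proved in the Appendix. Under (\ref{c1}) and (\ref{c2}), Theorem~\ref{theor1} is Theorem~1 of~\cite{cgp}.

Coercivity, which is the starting point of the proofs in~\cite{cgp,idrissi}, now comes as a consequence.

\begin{cor}\label{cor1}
Under (\ref{c3}), there is $c>0$ such that $\|\sum_{u\in S}h_u\|^2\geq c\sum_{u\in S}\|h_u\|^2$ for all $h_u\in H_u^0$.
\end{cor}

Unlike Lemma~1 of~\cite{cgp}, this corollary gives no explicit value of $c$. It plays no role in the proof of Theorem~\ref{theor1}.

\section{Examples of input distributions}\label{sect3}

Owen and Prieur~\cite{owen} pointed out that (\ref{c2}) rules out holes in the support of $\mathbf X$. The freedom to choose the measures $\mu_i$ in (\ref{c3}) allows some holes. We give a discrete example and a continuous one.

\begin{exple}
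Suppose that the support $\mathcal X$ of $\mathbf X$ is finite, and that $(0,x_{-i})\in\mathcal X$ for all $x\in\mathcal X$ and all $i$. Let $\mu_i$ be the Dirac mass at $0$. Then $\mu_i\otimes P_{X_{-i}}$ is a probability measure on $\mathcal X$, so (\ref{c3}) holds with $M=\min_{x\in\mathcal X}P_X(\{x\})$. This covers the support $\{(0,0),(0,1),(1,0)\}$ discussed in~\cite{owen,fercat}, for which (\ref{c2}) fails at $(1,1)$.
\end{exple}

\begin{exple}
Let $\mathbf X$ be uniform on the L-shaped region $[0,2]^2\,\setminus\,]1,2]^2$. Its density equals $1/3$ on this region, and both marginal densities are at most $2/3$. Thus (\ref{c3}) holds with $M=1/2$ and $\mu_1=\mu_2$ uniform on $[0,1]$. Condition (\ref{c2}) fails, because the missing square has mass $1/9$ under $P_{X_1}\otimes P_{X_2}$.
\end{exple}

\section{Conclusions and Perspectives}\label{sect4}

The dependence between the inputs enters the proof at a single place, namely the boundedness of the $p$ operators $A_i$. Everything else is linear algebra and the projection theorem. Since the sensitivity indices of~\cite{cgp} are built from the summands $\eta_u$, they are defined as soon as (\ref{c3}) holds and the output is not constant.

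Condition (\ref{c3}) remains restrictive. It fails for a correlated Gaussian pair, because the conditional probability that $X_1$ lies in a fixed bounded interval given $X_2=x_2$ tends to $0$ as $x_2\to\infty$. It would be interesting to have an equally short argument for such laws in any dimension.

\appendix

\section{Generalized Hoeffding decomposition: proofs}

\begin{proof}[Proof of Lemma \ref{lem1}]
Let $f$ be a Borel function with $\|f\|<\infty$. By the Cauchy-Schwarz inequality, Tonelli's theorem and (\ref{c3}),
\begin{equation}\label{bound}
\int\Big(\int|f(t,x_{-i})|\,\mu_i(dt)\Big)^2P_X(dx)\ \leq\ \int f^2\,d(\mu_i\otimes P_{X_{-i}})\ \leq\ \frac{\|f\|^2}{M}.
\end{equation}
So the integral defining $A_if$ converges absolutely $P_X$-a.e.; we set $A_if=0$ where it does not. By (\ref{bound}) again, $\|A_if\|\leq M^{-1/2}\|f\|$. Hence $A_i$ respects equality $P_X$-a.e.\ and is a bounded operator on $L^2(P_X)$, and so is $D_u$. Applying (\ref{ops}) to a representative that depends on $x_v$ only, we see that
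\begin{equation}\label{rules}
A_iH_v\subseteq H_{v\setminus\{i\}},\qquad\text{and}\qquad A_i=\Id\ \text{ on } H_v\ \text{ if } i\notin v .
\end{equation}

(a) By (\ref{rules}), every factor $\Id-A_i$ of $D_u$ maps $H_v$ into itself, and a factor with $i\in u\setminus v$ vanishes on $H_v$.

(b) Part (a) gives $L_u\subseteq H_u\cap\ker D_u$. Conversely, let $h\in H_u$ satisfy $D_uh=0$. Expanding the product $D_u$, we get
\[
h=\sum_{\emptyset\neq w\subseteq u}(-1)^{|w|+1}\Big(\prod_{i\in w}A_i\Big)h .
\]
By (\ref{rules}), the term indexed by $w$ lies in $H_{u\setminus w}$. Therefore $h\in L_u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theor1}]
Recall that (\ref{c1}) and (\ref{c2}) imply (\ref{c3}), so Lemma~\ref{lem1} applies.
\begin{itemize}
\item \emph{Existence.} We show by induction on $|u|$ that
\begin{equation}\label{ind}
H_u^0=H_u\cap L_u^\perp\qquad\text{and}\qquad H_u=\sum_{v\subseteq u}H_v^0 .
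\end{equation}
This is clear for $u=\emptyset$. If it holds for the strict subsets of $u$, then $L_u=\sum_{v\subset u}H_v^0$, and the first equality is the definition of $H_u^0$. Since $L_u$ is closed, the projection theorem gives $H_u=L_u+H_u^0$, which is the second equality. Taking $u=\{1,\dots,p\}$ yields the decomposition.

\item \emph{Uniqueness.} Suppose that $\sum_{v\in S}h_v=0$, where the $h_v\in H_v^0$ are not all zero. Choose $u$ maximal for inclusion with $h_u\neq0$. By Lemma~\ref{lem1}(a), $D_u$ sends every other term of the sum to $0$, so $D_uh_u=0$. By Lemma~\ref{lem1}(b), $h_u\in L_u$. But $h_u\perp L_u$ by (\ref{ind}). Hence $h_u=0$, a contradiction.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Each $H_u^0$ is closed by (\ref{ind}). By Theorem~\ref{theor1}, the map $(h_u)_{u\in S}\mapsto\sum_u h_u$ is a bounded linear bijection from the Hilbert space $\prod_{u\in S}H_u^0$ onto $L^2(P_X)$. Its inverse is bounded by the open mapping theorem.
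\end{proof}

\begin{thebibliography}{99}

\bibitem{cgp}
G.~Chastaing, F.~Gamboa and C.~Prieur (2012).
Generalized Hoeffding-Sobol decomposition for dependent variables -- application to sensitivity analysis.
\textit{Electron. J. Stat.} \textbf{6}, 2420--2448. arXiv:1112.1788.

\bibitem{fercont}
B.~Ferrere, N.~Bousquet, F.~Gamboa and J.-M.~Loubes (2026).
A structural characterization of generalized functional ANOVA (also circulated as \textit{Generalized functional ANOVA: a complete theoretical framework}).
arXiv:2605.18422.

\bibitem{fercat}
B.~Ferrere, N.~Bousquet, F.~Gamboa, J.-M.~Loubes and J.~Mur\'e (2026).
Exact functional ANOVA decomposition for categorical inputs models.
arXiv:2603.02673.

\bibitem{fesh}
I.~Feshchenko (2016).
When is the sum of complemented subspaces complemented?
arXiv:1606.08048.

\bibitem{hoef}
W.~Hoeffding (1948).
A class of statistics with asymptotically normal distribution.
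\textit{Ann. Math. Statist.} \textbf{19}, 293--325.

\bibitem{hooker}
G.~Hooker (2007).
Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables.
\textit{J. Comput. Graph. Statist.} \textbf{16}, 709--732.

\bibitem{idrissi}
M.~Il Idrissi, N.~Bousquet, F.~Gamboa, B.~Iooss and J.-M.~Loubes (2023).
Hoeffding decomposition of black-box models with dependent inputs.
arXiv:2310.06567.

\bibitem{kuo}
F.~Y.~Kuo, I.~H.~Sloan, G.~W.~Wasilkowski and H.~Wo\'zniakowski (2010).
On decompositions of multivariate functions.
\textit{Math. Comp.} \textbf{79}, 953--966.

\bibitem{light}
W.~A.~Light and E.~W.~Cheney (1985).
\textit{Approximation Theory in Tensor Product Spaces}.
Lecture Notes in Mathematics 1169, Springer.

\bibitem{owen}
A.~B.~Owen and C.~Prieur (2017).
On Shapley value for measuring importance of dependent inputs.
\textit{SIAM/ASA J. Uncertain. Quantif.} \textbf{5}, 986--1002. arXiv:1610.02080.

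\bibitem{sobol}
I.~M.~Sobol (1993).
Sensitivity estimates for nonlinear mathematical models.
\textit{Math. Modeling Comput. Experiment} \textbf{1}, 407--414.

\bibitem{stone}
C.~J.~Stone (1994).
The use of polynomial splines and their tensor products in multivariate function estimation.
\textit{Ann. Statist.} \textbf{22}, 118--171.

\end{thebibliography}

\end{document}
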